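# Limits of Adaptive Lexicographic Optimization in Multiclass M/GI/1 Queues with Bernoulli Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

A worst-case lower bound is obtained on the time that an adaptive policy needs to approach the lexicographically optimal average delays of an $M/GI/1$ queue with $N$ nodes and Bernoulli feedback. Let $r$ be the largest ratio of the mean work left to a job after a service to the mean of that service, and let the service times have moments of order $p$, where $2<p\le4$. For every $r>1$ and every large even $N$, we construct linear costs and two systems that differ in only one service distribution. In one of the two, any given nonidling, nonpreemptive policy needs at least order $r^{Np/(2p-4)}$ busy periods to bring all delays within a factor $1+\epsilon$ of the optimum, where $\epsilon>0$ depends only on $r$ and $p$. A policy is given that matches this bound up to a factor polynomial in $N$ and the system data. For $r\le1$ it needs only polynomially many busy periods, so $r=1$ is the exact threshold.

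Keywords: Stochastic Scheduling, Klimov's Model, Adaptive Control, Lexicographic Optimization, Lower Bounds.

## 1 Introduction

A single server attends the nodes $\mathcal N:=\{1,\dots,N\}$. Jobs reach node $i$ from outside in a Poisson stream of rate $\lambda_i$. Each visit to $i$ requires an independent service time with distribution $B_i$ and mean $\beta_i>0$. The job then moves to node $j$ with probability $P_{ij}$, or leaves with the remaining probability. This is the $M/GI/1$ queue with Bernoulli feedback of Klimov [11]. A policy is *admissible* if it is nonidling and nonpreemptive, serves each node in order of arrival, and uses only the observed past and independent randomization.

The system starts empty. Let $\theta_{ni}$ be the average delay, service included, of the visits to node $i$ in the first $n$ busy periods, with $\theta_{ni}:=\beta_i$ if there are none. The achievable vectors of long-run mean delays form a polytope $\mathcal A$.

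**Lexicographic minimization** Let $\{\phi_i\}_{i\in\mathcal N}$ be continuous and strictly increasing costs. The main example is $\phi_i(x)=x/g_i$, where $g_i$ is a delay goal.

**Problem (L)** Find $x\in\mathcal A$ for which the vector $(\phi_i(x_i))_{i\in\mathcal N}$, sorted in nonincreasing order, is lexicographically smallest.

The solution $x^*$ is unique, and it depends on statistics that an adaptive policy does not know. The *settling time* of a policy, at accuracy $\epsilon$, is the least $n_0$ such that

$$\mathcal P\{\theta_n\le(1+\epsilon)x^*\}\ge 3/4\quad\text{for all } n\ge n_0 .$$

We determine its worst-case growth in $N$. Let $a_i$ be the mean total service of a job that starts at node $i$, and define the *feedback ratio*

$$r:=\max_{i\in\mathcal N}\frac{a_i-\beta_i}{\beta_i}.$$

Suppose that the $p$th moments of the service times are bounded, $2<p\le4$, and put $q:=p/(p-2)$. For a sufficiently small fixed $\epsilon$, the best worst-case settling time is

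$$\max\{1,r\}^{\,qN/2},$$

up to a factor polynomial in $N$ and the system data. With fourth moments and $r>1$ this is $r^N$. The lower bound holds at utilization below $1/2$, with at most two services per job, and with known arrival rates, routing and mean service times. The goals in the example are tuned to the system, and nothing is claimed about typical goals.

Problem (L) with linear costs and no feedback was solved adaptively by Bhattacharya, Georgiadis, Tsoucas and Viniotis [7]. For queues with feedback, Bhattacharya, Georgiadis and Tsoucas [6] gave a policy that minimizes smooth separable convex costs almost surely. They describe it as a basis for approximate lexicographic optimization, and for an exact policy when there is no feedback. They expect the latter policy to remain optimal with feedback. Li and Neely [12] later treated convex costs with delay constraints, again without feedback.

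These guarantees are asymptotic. Our lower bound does not decide whether a particular policy converges. It shows that, once $r>1$, no policy for Problem (L) can have a polynomial finite-time guarantee, even for a fixed approximation factor. This includes policies obtained from separable approximations. The obstacle requires feedback, the lexicographic criterion and unknown statistics together. The time is polynomial if there is no feedback, if the objective is the value of a Lipschitz convex cost, or if the statistics are known.

Lexicographic optima are known to be sensitive in other settings. Afek, Mansour and Ostfeld [2] showed that max-min fair rates in a network of links can amplify a perturbation exponentially, and theirs is the closest precedent for our construction. Abernethy, Schapire and Syed [1] studied stability on general sets and showed that minimizers of an exponential loss can approach the optimum arbitrarily slowly. In those works the links or the feasible set can be designed freely. Here there is one server, and the feasible set is dictated by conservation laws. Neely [13] proved a lower bound of order $(\log T)/T$ on the utility gap in opportunistic scheduling. We know of no earlier lower bound for Problem (L) that grows exponentially with the number of nodes.

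Our statistical step is Le Cam's two-point method [15], with the rare large value that is customary for heavy-tailed means [8]. The new ingredients are the amplifying network and a matching sensitivity bound for all routing matrices.

The results are stated in §2. The lower bound is proved in §3, and a policy that attains it is given in §4. Three preliminary lemmas are proved in the Appendix.

Regarding notation, vector inequalities are componentwise, $|\cdot|$ is the maximum norm, and $|\cdot|_1$ is the sum of absolute values. For a random vector we put $\|X\|:=E\min\{1,|X|\}$, which satisfies the triangle inequality. The positive constants $c$ and $C$ may change from line to line. They depend only on $r$ and $p$ in Theorem 1 and §3, and only on $p$ elsewhere. We write $x\asymp y$ for $cy\le x\le Cy$.

## 2 Bounds on the settling time

### 2.1 Preliminaries

Throughout, $I-P$ is invertible, the solution of $\alpha=\lambda+\alpha P$ is positive, the second moments $b_i$ of the $B_i$ are finite, and $\rho:=\sum_i\rho_i<1$, where $\rho_i:=\alpha_i\beta_i$.

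For $i\in S\subseteq\mathcal N$, let $a_i^S$ be the mean service that a job starting at $i$ receives before it first leaves $S$, so that $a_i=a_i^{\mathcal N}$. Put

$$\ell_S(x):=\sum_{i\in S}a_i^S\alpha_ix_i .$$

By Little's law, $\alpha_ix_i$ is the mean number of jobs at $i$. Let $x^\pi$ be the vector of mean delays under the fixed priority order $\pi$. The following result is due to Tsoucas [14]; see also [4] and Lemma 1 of [6].

**Lemma 1** *There are constants $F(S)\ge0$, with $F(\emptyset)=0$, such that*

$$\mathcal A=\{x:\ \ell_{\mathcal N}(x)=F(\mathcal N),\ \ \ell_S(x)\ge F(S)\text{ for } S\subset\mathcal N\}.$$

*This set is the convex hull of the vectors $x^\pi$. Under any admissible policy that gives $S$ priority over $\mathcal N\setminus S$, the long-run value of $\ell_S$ is $F(S)$.*

Call $S$ *tight* at $x$ if $\ell_S(x)=F(S)$. Expressions for the constants $F(S)$ are known [4]. We need the following form, in which

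$$\psi(\sigma):=\frac{\sigma}{1-\sigma},\quad W:=\frac12\sum_{j\in\mathcal N}\alpha_jb_j,\quad \sigma_S:=\sum_{i\in S}\lambda_ia_i^S,\quad H_S:=\sum_{j\in\mathcal N}\rho_j\sum_{i\in S}P_{ji}a_i^S .$$

Note that $\sigma_S\le\sigma_{\mathcal N}=\rho$.

**Lemma 2** *For $S\subseteq\mathcal N$,*

$$F(S)=\sum_{i\in S}a_i^S\rho_i+\psi(\sigma_S)(W+H_S).\tag{1}$$

Consider a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_m=\mathcal N$, with *blocks* $S_k\setminus S_{k-1}$. Say that $x\in\mathcal A$ is *balanced* along the chain if

- every $S_k$ is tight at $x$;
- the costs $\phi_i(x_i)$ have a common value on each block, and these values are nonincreasing in $k$.

Characterizations like the next one go back to Fujishige [9] for polymatroids. See [5] for optimization over $\mathcal A$.

**Lemma 3** *Some point of $\mathcal A$ is balanced along some chain. Any such point is the unique solution of Problem (L).*

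Finite-time bounds require a measure of the data. Fix $p\in(2,4]$. A system has *size* $\Lambda\ge2$ if the following hold for all $i$.

**(C.1)** $N\le\Lambda$, $\alpha_i\ge1/\Lambda$, $\beta_i\ge1/\Lambda$ and $a_i\le\Lambda$.

**(C.2)** $\rho\le1-1/\Lambda$.

**(C.3)** $\int t^p\,dB_i(t)\le\Lambda^p$.

The $k$th *cycle* consists of the $k$th busy period and the idle period before it. Its mean length is $\tau:=((1-\rho)\sum_i\lambda_i)^{-1}$. Let $\mathcal F_k$ be the history of the first $k$ cycles, let $J_{ki}$ be the sum of the delays at node $i$ in cycle $k$, and put

$$\bar x_{ki}:=\frac{E[J_{ki}\mid\mathcal F_{k-1}]}{\tau\alpha_i}.$$

Finally, put $\vartheta:=(\lambda,b)$. Let $\tilde\vartheta_n$ consist of the empirical arrival rates and second moments after $n$ cycles, with second moment zero at a node not yet visited.

**Lemma 4** *In a system of size $\Lambda$, the following hold under every admissible policy.*

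*(a) $\ell_{\mathcal N}(\bar x_k)=F(\mathcal N)$. If cycle $k$ is served in a priority order drawn at its start with $\mathcal F_{k-1}$-measurable probabilities $w_\pi$, then $\bar x_k=\sum_\pi w_\pi x^\pi$.*

*(b) Both $\|\theta_n-\frac1n\sum_{k=1}^n\bar x_k\|$ and $\|\tilde\vartheta_n-\vartheta\|$ are at most $\Lambda^Cn^{-1/q}$.*

### 2.2 Main results

**Theorem 1** *Let $r>1$ and $2<p\le4$. There are positive constants $\epsilon,c,C,M_0,N_0$ with the following property. For every even $N\ge N_0$ and every $M\in[M_0,N]$ there are costs $\phi_i(x)=x/g_i$ and two systems with $N$ nodes such that:*

*(a) Both systems have feedback ratio $r$, utilization below $1/2$ and size $CN^2$. Each job is served at most twice, mean service times lie in $[1,M]$, and the optimal costs lie in $[1/2,2]$. If $p=4$, no service time exceeds $3M/2$.*

*(b) The systems differ only in the service distribution at one node, and its mean is the same in both.*

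*(c) For every admissible policy and every $n$ with*

$$N^C\le n\le c\,\big(re^{-C/M}\big)^{qN/2},$$

*at least one of the two systems, with its own optimum $x^*$, has $\mathcal P\{\theta_n\le(1+\epsilon)x^*\}\le3/5$.*

The policy in (c) may be designed with knowledge of the pair. It is only not told which system it controls. Taking $M=N$ gives a settling time of at least $c\,r^{qN/2}$ for large $N$. Taking $p=4$ and $M$ a large constant gives $c\,r_1^N$ for any prescribed $r_1\in(1,r)$, with service times bounded independently of $N$.

The exponent cannot be increased. Put $R:=\max\{1,r\}$.

**Theorem 2** *Let $2<p\le4$. Given $P$, $\beta$, $\Lambda$ and continuous strictly increasing costs, there is an admissible policy such that, in every system of size $\Lambda$ with these $P$ and $\beta$,*

$$\|\theta_n-x^*\|\le\Lambda^CR^{N/2}n^{-1/q},\qquad n\ge1 .$$

*Its settling time at accuracy $\epsilon\le1$ is at most $\Lambda^C\epsilon^{-q}R^{qN/2}$.*

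## 3 The lower bound

### 3.1 The network

Let $N=2L$ and $M_0\ge\max\{2,r\}$. The nodes form pairs $\{u_l,v_l\}$, $l=1,\dots,L$. Put

$$\gamma:=\frac1{20r},\qquad \lambda_l:=\frac{\gamma}{\min\{l,\,L+1-l\}^2}.$$

- Node $v_l$ has exogenous rate $\lambda_l$ and service time $1$. Its jobs go to $u_{l+1}$ if $l<L$, and leave if $l=L$.
- For $l\ge2$, node $u_l$ has no exogenous arrivals and has service time $r$. Its jobs leave.
- Node $u_1$ has exogenous rate $\gamma/M$ and service time $M\xi$, where $E\xi=1$. Its jobs leave.

In the first system, $\xi$ is uniform on $\{1/2,1,3/2\}$, so $W\asymp M$. The second system will differ only in the law of $\xi$.

The feedback ratio is $r$. The load of $u_l$ is $\omega_l$, where $\omega_1:=\gamma$ and $\omega_l:=r\lambda_{l-1}$ for $l\ge2$. Neighboring rates $\lambda_l$ differ by a factor of at most $4$, so $\omega_l\asymp\lambda_l$. Also $\sum_l\lambda_l<4\gamma$, and hence $\rho<9r\gamma<1/2$. On $[0,1/2]$ we have $1\le\psi'\le4$ and $2\le\psi''\le16$.

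The idea of the construction is as follows. The goals will rank the pairs in the order $1,\dots,L$. A job held at $v_{l-1}$ carries $r$ units of work that have not reached $u_l$. By conservation, one more job at $v_{l-1}$ means $r$ fewer units in pair $l$. Equality of costs makes $u_l$ and $v_l$ share this change in proportion to the work they hold. The long services at $u_1$ create queues mainly at the nodes with exogenous arrivals, so most of that work is at $v_l$. Thus $v_l$ loses nearly $r$ jobs, and the effect repeats in the next pair.

To make this precise, let $S_l:=\{u_1,v_1,\dots,u_l,v_l\}$, $\sigma_l:=\sigma_{S_l}$ and $H_l:=H_{S_l}$. Use the coordinates

$$V_l:=\lambda_lx_{v_l},\qquad U_l:=\omega_lx_{u_l},\qquad V_0:=0 .$$

When the nodes of pair $l$ are added to $S_{l-1}$, in either order, the increments are as follows.

| Node added | $\ell_S(x)$ | $\sigma_S$ | $H_S$ | $\sum_{i\in S}a_i^S\rho_i$ |
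|---|---|---|---|---|
| $v_l$ | $V_l$ | $\lambda_l$ | $0$ | $\lambda_l$ |
| $u_l$, $l\ge2$ | $U_l+rV_{l-1}$ | $\omega_l$ | $\omega_l$ | $(r+1)\omega_l$ |
| $u_1$ | $U_1$ | $\omega_1$ | $0$ | $\gamma M$ |

In particular, $H_l$ is nondecreasing and at most $1/2$. By (1),

$$F(S_l)-F(S_{l-1})=d_lW+f_l,\qquad d_l:=\psi(\sigma_l)-\psi(\sigma_{l-1}),$$

where

$$f_1=\gamma(M+1),\qquad f_l=\lambda_l+(r+1)\omega_l+\psi(\sigma_l)H_l-\psi(\sigma_{l-1})H_{l-1}\in[0,C\lambda_l],\quad l\ge2.\tag{2}$$

Neither $d_l$ nor $f_l$ depends on the law of $\xi$. All the sets $S_l$ are tight exactly when

$$V_l+U_l+rV_{l-1}=d_lW+f_l,\qquad l=1,\dots,L.\tag{3}$$

Define also $V_l^-:=F(S_{l-1}\cup\{v_l\})-F(S_{l-1})$ and $V_l^+:=F(S_l)-F(S_{l-1}\cup\{u_l\})$. Then

$$\begin{aligned}V_l^-&=\lambda_l+[\psi(\sigma_{l-1}+\lambda_l)-\psi(\sigma_{l-1})](W+H_{l-1}),\\ V_l^+&=\lambda_l+[\psi(\sigma_{l-1}+\omega_l+\lambda_l)-\psi(\sigma_{l-1}+\omega_l)](W+H_l).\end{aligned}\tag{4}$$

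Since $\psi''\ge2$,

$$V_l^+-V_l^-\ge2\lambda_l\omega_lW\ge c\lambda_l^2M.\tag{5}$$

**Lemma 5** *Suppose that $x$ satisfies (3) and $V_l^-\le V_l\le V_l^+$ for all $l$.*

*(a) For any law of $\xi$ with mean one and finite variance, $x\in\mathcal A$ and $x>0$.*

*(b) In the first system $V_l\asymp\lambda_lM$, and the ratios $\kappa_l:=U_l/V_l$ satisfy $\kappa_1\le C$ and $\kappa_l\le C(\lambda_l+1/M)$ for $l\ge2$.*

**Proof** (a) Consider the $2^L$ priority orders that rank the pairs as $1,\dots,L$. By Lemma 1, each satisfies (3), with $V_l=V_l^-$ if $v_l$ precedes $u_l$ and $V_l=V_l^+$ otherwise. Under (3), $x$ is an affine function of $(V_1,\dots,V_L)$. It maps the corners of the box $\prod_l[V_l^-,V_l^+]$ to these priority vectors. Hence $x$ is a convex combination of them.

(b) The estimate $V_l\asymp\lambda_lM$ follows from (4). Also $U_1\le d_1W+f_1\le CM$, so $\kappa_1\le C$. For $l\ge2$, put $e_l:=\lambda_l+\lambda_l^2M$. From (2), (4) and the bound on $\psi''$,

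$$\begin{aligned}V_l&=\lambda_l\psi'(\sigma_l)W+O(e_l),\\ V_{l-1}&=\lambda_{l-1}\psi'(\sigma_l)W+O(e_l),\\ d_lW+f_l&=(\lambda_l+r\lambda_{l-1})\psi'(\sigma_l)W+O(e_l).\end{aligned}$$

The leading terms cancel in (3). Thus $U_l\le Ce_l$, and the claim follows on dividing by $V_l$. □

### 3.2 Amplification

From now on, $x$ is the point of the first system that satisfies (3) with $V_l=(V_l^-+V_l^+)/2$, and the $\kappa_l$ refer to this point. Define levels and goals by

$$m_1:=1,\qquad m_{l+1}:=(1-\lambda_l)m_l,\qquad g_i:=x_i/m_l\quad\text{for } i\in\{u_l,v_l\}.$$

Then $4/5\le m_l\le1$, and $x$ is balanced along $(S_l)$. By Lemma 3, it is the optimum of the first system.

**Lemma 6** *If $M_0$ and $N_0$ are large enough, there is a number $\delta$, with $0<\delta\le C(re^{-C/M})^{-L}\le Cr^{-L/2}$, that has the following property. If the law of $\xi$ is changed so that its mean is preserved and $W$ becomes $(1+\delta)W$, then the new optimum $x'$ has all costs in $[1/2,2]$ and satisfies*

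$$|x'_{v_L}-x_{v_L}|\ge cM .$$

**Proof** Put $G_l:=\prod_{j=2}^l r/(1+\kappa_j)$, with $G_1=1$. By Lemma 5(b) and $\sum_l\lambda_l<4\gamma$, for $j\le l$ and $M_0$ large,

$$G_l/G_j\ge c\,(re^{-C/M})^{l-j}\ge c\,r^{(l-j)/2}.\tag{6}$$

Define $Z_0:=0$ and

$$(1+\kappa_l)Z_l+rZ_{l-1}=f_l,\qquad l=1,\dots,L.\tag{7}$$

Solving this recursion gives

$$\frac{(-1)^{l-1}Z_l}{G_l}=\frac{f_1}{1+\kappa_1}+\sum_{j=2}^l\frac{(-1)^{j-1}f_j}{(1+\kappa_j)G_j}.$$

The first term on the right is $\asymp M$. By (2) and (6), the sum is at most $C$ in absolute value. So, for $M_0$ large,

$$|Z_l|\asymp MG_l,\qquad |Z_l|/V_l\asymp G_l/\lambda_l.\tag{8}$$

Let $\delta:=\epsilon_1/G_L$, where $\epsilon_1\in(0,1)$ will be chosen shortly. Until then, the constants do not depend on it. Our candidate for the new optimum is

$$x_i':=(1+t_l)x_i\quad\text{for } i\in\{u_l,v_l\},\qquad t_l:=\delta\,(1-Z_l/V_l).$$

Its coordinates are $V_l'=V_l+\delta(V_l-Z_l)$ and $U_l'=\kappa_lV_l'$. By (3) and (7),

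$$V_l'+U_l'+rV_{l-1}'=(1+\delta)(d_lW+f_l)-\delta f_l=d_l(1+\delta)W+f_l .$$

Thus $x'$ satisfies (3) in the new system.

Since $\lambda_l\ge\gamma/(L+1-l)^2$, inequality (6) gives

$$G_l/G_L\le Cr^{-(L-l)/2}\le C\lambda_l^2 .$$

As $G_l\ge c$, it follows that $\delta\le C\epsilon_1\lambda_l^2$. By (8), $|t_l|\le C\epsilon_1\lambda_l$, and so $|V_l'-V_l|\le C\epsilon_1\lambda_l^2M$. By (4), the endpoints $V_l^\pm$ move by at most $4\lambda_l\delta W\le C\epsilon_1\lambda_l^2M$.

In view of (5), we can now fix $\epsilon_1$, depending only on $r$, so that every $V_l'$ lies between the new endpoints. We take it small enough that also $|t_l|\le1/4$ and

$$(1-\lambda_l)(1+t_{l+1})\le1+t_l,\qquad l<L .$$

By Lemma 5(a), $x'$ is achievable in the new system. Its costs $(1+t_l)m_l$ are constant on pairs, nonincreasing in $l$, and lie in $[1/2,2]$. By Lemma 3, it is the new optimum.

Finally, $\lambda_L=\gamma$ and (8) give $|t_L|\ge\epsilon_1(c-1/G_L)$, which is bounded away from zero for $N\ge N_0$. Since $x_{v_L}\asymp M$, the stated gap follows. The bound on $\delta$ follows from (6). □

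### 3.3 Proof of Theorem 1

It remains to change $W$ in a way that is hard to observe.

**Lemma 7** *For $N_0$ large, there is a positive random variable $\xi'$, with $E\xi'=1$ and $E\xi'^{\,p}\le C$, that changes $W$ to $(1+\delta)W$. Under any admissible policy, and for $n\le c\delta^{-q}$, the laws of $\theta_n$ in the two systems are within total variation distance $1/10$. If $p=4$, then $\xi'\le3/2$.*

**Proof** The second moment of $\xi$ must increase by $\Delta:=2\delta W/(\gamma M)\asymp\delta$, which is small for $N\ge N_0$. Write $[t]$ for the unit mass at $t$, and add to the law of $\xi$ the signed measure

$$\eta\,\big([s]+2(s-1)[1/2]-(2s-1)[1]\big),\qquad \eta:=\frac{\Delta}{(s-1)(s-1/2)}.$$

This measure has mass zero, first moment zero and second moment $\Delta$. Let $h^2$ be the sum, over the atoms, of the squared differences between the square roots of the old and new probabilities.

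- If $p=4$, take $s=3/2$. Then $\eta=2\Delta$ and $h^2\le C\Delta^2=C\Delta^q$.
- If $p<4$, take $s=\Delta^{-1/(p-2)}$. Then $\eta\le2s^{-p}=2\Delta^q$ and $s^2\eta\le2\Delta$. Hence $h^2\le\eta+C(s\eta)^2\le C\Delta^q$.

In both cases the result is a probability law, and its $p$th moment is at most $(3/2)^p+2$.

The total variation distance between the $k$-fold products of the two laws is at most $\sqrt{kh^2}$; see [15, §2.4]. For $n\le c\delta^{-q}$, the first $40n$ service times at $u_1$ can therefore be coupled to agree with probability at least $19/20$. Give the two systems the same arrivals and the same randomization of the policy.

The mean number of services at $u_1$ in $n$ cycles is $n\tau\gamma/M\le2n$. So, with probability at least $19/20$, the first system uses at most $40n$ of them. When both events occur, the two systems evolve identically for $n$ cycles. □

Use $\xi'$ in the second system. Parts (a) and (b) of Theorem 1 follow from the construction and Lemmas 6 and 7. For the size, note that $\alpha_i\ge\gamma/N^2$ and $M\le N$.

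For (c), let $F(\mathcal N)\asymp M$ refer to the first system, and let $y$ be the componentwise minimum of $x$ and $x'$. By (1), $\ell_{\mathcal N}(x')\le(1+\delta)F(\mathcal N)$. The coefficient of $x_{v_L}$ in $\ell_{\mathcal N}$ is $\gamma$, and $2y_i=x_i+x_i'-|x_i-x_i'|$. Lemma 6 therefore gives

$$\ell_{\mathcal N}(y)\le(1+\delta/2)F(\mathcal N)-cM\le(1-2\epsilon)F(\mathcal N)$$

for a constant $\epsilon\in(0,1/2)$ and all $N\ge N_0$.

Consider the events $D:=\{\theta_n\le(1+\epsilon)x\}$ and $D':=\{\theta_n\le(1+\epsilon)x'\}$. On $D\cap D'$ we have $\ell_{\mathcal N}(\theta_n)\le(1-\epsilon)F(\mathcal N)$. The coefficients of $\ell_{\mathcal N}$ sum to at most $1+r$. In the first system, Lemma 4(a) thus shows that on $D\cap D'$

$$\Big|\theta_n-\frac1n\sum_{k=1}^n\bar x_k\Big|\ge\frac{\epsilon F(\mathcal N)}{1+r}\ge c .$$

By Lemma 4(b) and Markov's inequality, $\mathcal P(D\cap D')\le1/10$ for $n\ge N^C$. Writing $\mathcal P'$ for probabilities in the second system, Lemma 7 yields

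$$\mathcal P(D)+\mathcal P'(D')\le\mathcal P(D)+\mathcal P(D')+\tfrac1{10}\le1+\mathcal P(D\cap D')+\tfrac1{10}\le\tfrac65$$

whenever $N^C\le n\le c\delta^{-q}$. One of the two probabilities on the left is at most $3/5$. The bound on $\delta$ in Lemma 6 completes the proof. □

## 4 A policy that attains the bound

### 4.1 Sensitivity of the optimum

The example gains a factor of nearly $r$ for every two nodes. We show that no routing matrix gives a higher exponential rate. Two facts are involved: a block amplifies a perturbation by at most $r$, and blocks consisting of a single node do not contribute to the exponent.

**Lemma 8** *Let $(S_k)$ be a chain in which $s$ blocks have more than one node. Let $z\in\mathbf R^N$ be nonnegative or nonpositive on each block, and suppose that $|\sum_{i\in S_k}a_i^{S_k}z_i|\le\eta$ for all $k$. Then*

$$\sum_{i\in\mathcal N}\beta_i|z_i|\le12N^2R^{s+2}\eta .$$

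**Proof** For $i$ in the $k$th block, put $w_i:=a_i^{S_k}\ge\beta_i$. Let $\Gamma_{ij}$ be the probability that $j$ is the first node outside $S_k$ visited by a job starting at $i$. Put $Q_{ij}:=\Gamma_{ij}w_j/w_i$. Since $Q$ leads only to later blocks, the sum $\bar Q:=Q+Q^2+\cdots$ is finite.

For $i\in S_l$, the Markov property gives $a_i^{S_l}=w_i+\sum_{j\in S_l}\Gamma_{ij}a_j^{S_l}$. Iterating,

$$w_i\sum_{j\in S_l}(I+\bar Q)_{ij}=\begin{cases}a_i^{S_l},&i\in S_l,\\0,&i\notin S_l.\end{cases}\tag{9}$$

For $S_l=\mathcal N$, this shows that row $i$ of $\bar Q$ sums to $(a_i-w_i)/w_i\le r$.

Define the row vectors $\zeta_i:=w_iz_i$ and $y:=\zeta(I+\bar Q)$, so that $\zeta=y(I-Q)$. By (9), $\sum_{j\in S_l}y_j=\sum_{i\in S_l}a_i^{S_l}z_i$. The sum of $y$ over any block is therefore at most $2\eta$ in absolute value.

Let $\mathcal I$ be the union of the one-node blocks and $\mathcal J$ the union of the other blocks. Then $|y_{\mathcal I}|_1\le2\eta\,\#\mathcal I$. Put $Q':=Q_{\mathcal{JJ}}+Q_{\mathcal{JJ}}^2+\cdots$. Multiplying the identity $\zeta_{\mathcal J}=y_{\mathcal J}(I-Q_{\mathcal{JJ}})-y_{\mathcal I}Q_{\mathcal{IJ}}$ on the right by $I+Q'$ gives

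$$\zeta_{\mathcal J}+\zeta_{\mathcal J}Q'=y_{\mathcal J}-e,\qquad e:=y_{\mathcal I}Q_{\mathcal{IJ}}(I+Q').\tag{10}$$

Entrywise, $Q'\le\bar Q_{\mathcal{JJ}}$ and $Q_{\mathcal{IJ}}(I+Q')\le\bar Q_{\mathcal{IJ}}$. So the row sums of $Q'$ are at most $r$, and $|e|_1\le r|y_{\mathcal I}|_1$.

For a block $K\subseteq\mathcal J$, put $X_K:=\sum_{i\in K}|\zeta_i|$. By the sign assumption, $X_K=|\sum_{i\in K}\zeta_i|$. Summing (10) over $K$ gives

$$X_K\le h_K+\sum_{K'}X_{K'}T_{K'K},$$

where

$$h_K:=2\eta+\sum_{j\in K}|e_j|,\qquad T_{K'K}:=\sum_{i\in K'}\frac{|\zeta_i|}{X_{K'}}\sum_{j\in K}Q'_{ij},$$

with $0/0:=0$. The $s\times s$ matrix $T$ is nonnegative and strictly upper triangular, and its row sums are at most $r$. Also $\sum_Kh_K\le2\eta NR$. Iterating the inequality,

$$|\zeta_{\mathcal J}|_1\le2\eta NR\sum_{t=0}^{s-1}r^t\le\eta N^2R^s .$$

By (10), $|y|_1\le(1+r)(|\zeta_{\mathcal J}|_1+|y_{\mathcal I}|_1)\le6\eta N^2R^{s+1}$. Finally, $\sum_i\beta_i|z_i|\le|\zeta|_1\le(1+r)|y|_1$. □

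Fix $P$ and $\beta$ from a system of size $\Lambda$. Let $\Theta$ be the set of $\vartheta=(\lambda,b)$ such that

$$\lambda\ge0,\qquad \alpha_i\ge1/\Lambda,\qquad \rho\le1-1/\Lambda,\qquad \beta_i^2\le b_i\le\Lambda^2\qquad(i\in\mathcal N).$$

This set is convex and compact, has diameter at most $\Lambda^2$, and contains the true parameter. Each of its points is the parameter of a system to which Lemmas 1–3 apply. These lemmas determine $\mathcal A(\vartheta)$, $x^\pi(\vartheta)$ and $x^*(\vartheta)$ from $\vartheta$ alone.

**Lemma 9** *For $\vartheta,\vartheta'\in\Theta$ and every $\pi$,*

$$|x^\pi(\vartheta)-x^\pi(\vartheta')|\le\Lambda^C|\vartheta-\vartheta'|,\qquad |x^*(\vartheta)-x^*(\vartheta')|\le\Lambda^CR^{N/2}|\vartheta-\vartheta'| .$$

**Proof** By (C.1), a job makes at most $\Lambda^2$ visits on average, and $R\le\Lambda^2$. Together with (1), this shows that $\alpha$ and $F(S)$ are bounded by $\Lambda^C$ and are $\Lambda^C$-Lipschitz on $\Theta$. The points of $\mathcal A(\vartheta)$ are also bounded by $\Lambda^C$.

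Suppose that a chain is tight at both $x\in\mathcal A(\vartheta)$ and $x'\in\mathcal A(\vartheta')$. Put $z_i:=\alpha_i(x_i'-x_i)$, and let primes denote values at $\vartheta'$. For each set $S$ of the chain,

$$\Big|\sum_{i\in S}a_i^Sz_i\Big|=\Big|F'(S)-F(S)-\sum_{i\in S}a_i^S(\alpha_i'-\alpha_i)x_i'\Big|\le\Lambda^C|\vartheta-\vartheta'| .$$

The first claim follows from Lemma 8, applied with $s=0$ to the initial segments of $\pi$.

If $x$ and $x'$ are balanced along the same chain, then $z$ has one sign on each block, because the costs are strictly increasing. Lemma 8 with $s\le N/2$ gives the second claim for such a pair.

For each chain, the set of $\vartheta$ at which some point of $\mathcal A(\vartheta)$ is balanced along that chain is closed. By Lemma 3, these finitely many sets cover $\Theta$. Hence every $\vartheta'$ sufficiently close to a given $\vartheta$ lies in one of the sets that contain $\vartheta$. The second claim thus holds locally around every point, with the same constant. Since $\Theta$ is convex, it holds throughout. □

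### 4.2 Proof of Theorem 2

The policy estimates the parameters and randomizes over priority orders. Its purpose is to show that the exponent of Theorem 1 is exact, and no claim is made about its computational cost.

Choose $\hat\vartheta_0\in\Theta$ arbitrarily. For $k\ge1$, let $\hat\vartheta_k$ be a point nearest to $\tilde\vartheta_k$ in a fixed finite $(1/k)$-net of $\Theta$. At the start of cycle $k+1$, the policy takes two steps.

**Step 1.** Find probabilities $w_\pi$ with $\sum_\pi w_\pi x^\pi(\hat\vartheta_k)=x^*(\hat\vartheta_k)$.

**Step 2.** Draw $\pi$ with these probabilities and use it throughout the cycle.

For $k\ge1$ we have $|\hat\vartheta_k-\vartheta|\le\min\{\Lambda^2,\,2|\tilde\vartheta_k-\vartheta|+1/k\}$. By Lemma 4(b), $E|\hat\vartheta_k-\vartheta|\le\Lambda^Ck^{-1/q}$. Since $q\ge2$,

$$\frac1n\sum_{k=0}^{n-1}E|\hat\vartheta_k-\vartheta|\le\Lambda^Cn^{-1/q}.\tag{11}$$

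By Lemma 4(a), $\bar x_{k+1}=\sum_\pi w_\pi x^\pi(\vartheta)$. The two parts of Lemma 9 then give

$$|\bar x_{k+1}-x^*(\vartheta)|\le\Lambda^CR^{N/2}|\hat\vartheta_k-\vartheta| .$$

Averaging over $k$, and using (11) and Lemma 4(b), proves the first assertion. The second follows from Markov's inequality, because $x_i^*\ge\beta_i\ge1/\Lambda$. □

### 4.3 A variant of Theorem 2

The factor $R^{N/2}$ entered only through the dependence of $x^*$ on an unknown parameter. It is absent in the following two problems.

**Theorem 3** *Let $2<p\le4$, and consider systems of size $\Lambda$ with given $P$ and $\beta$ and any feedback ratio.*

*(a) If $\vartheta$ is known, there is an admissible policy with $\|\theta_n-x^*\|\le\Lambda^Cn^{-1/q}$.*

*(b) Let $\Phi:\mathbf R^N\to\mathbf R$ be convex, and $1$-Lipschitz on the set of points within distance one of $\bigcup_{\vartheta\in\Theta}\mathcal A(\vartheta)$. There is an admissible policy, not depending on $\vartheta$, with $\|\Phi(\theta_n)-\min_{\mathcal A}\Phi\|\le\Lambda^Cn^{-1/q}$.*

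**Proof** For (a), take $\hat\vartheta_k=\vartheta$ and apply Lemma 4.

For (b), replace $x^*(\hat\vartheta_k)$ in Step 1 by a minimizer of $\Phi$ over $\mathcal A(\hat\vartheta_k)$. By the first part of Lemma 9, any fixed mixture of priority vectors moves by at most $\Lambda^C|\hat\vartheta_k-\vartheta|$ between the two parameters. Applying this to an optimal mixture for each parameter gives

$$\Phi(\bar x_{k+1})\le\min_{\mathcal A}\Phi+2\Lambda^C|\hat\vartheta_k-\vartheta| .$$

The average of the $\bar x_k$ lies in $\mathcal A$. Convexity, (11) and Lemma 4(b) finish the proof. □

After scaling, part (b) covers the separable costs of [6] and the min-max cost $\max_ix_i/g_i$. Thus, in the systems of Theorem 1, the largest cost can be brought near its optimum in polynomially many busy periods, although the full lexicographic optimum cannot.

## APPENDIX

## A Proof of Lemmas 2 and 3

**Proof of Lemma 2** Consider the following rule. After each service, the server continues with the same job if that job is routed to a node of $S$. Otherwise it takes the earliest waiting exogenous arrival to $S$. If there is none, it takes the oldest job outside $S$.

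The waiting jobs of a node are statistically identical. The queue lengths therefore have the same law as under an admissible policy that gives priority to $S$, and by Lemma 1 we may compute $F(S)$ from this rule.

Within $S$, only exogenous arrivals wait. Such a job waits for the rest of the service in progress, for the further service in $S$ of the job being served, and for the service in $S$ of the jobs already waiting there. Poisson arrivals see time averages, so the mean $w$ of this wait is the same at all nodes of $S$. It is finite, being at most the mean unfinished work.

The three contributions have means $W$, $H_S$ and $\sum_{i\in S}\lambda_iw\,a_i^S=\sigma_Sw$. Hence $w=(W+H_S)/(1-\sigma_S)$. The mean number of jobs at $i\in S$ is $\rho_i+\lambda_iw$. Multiplying by $a_i^S$ and summing over $S$ gives (1). □

**Proof of Lemma 3** To each $x\in\mathcal A$, assign the convex hull of those $x^\pi$ for which $\pi$ lists the nodes in nonincreasing order of $\phi_i(x_i)$. This correspondence has nonempty convex values in $\mathcal A$ and a closed graph. By Kakutani's theorem it has a fixed point $x$. Each set $\{i:\phi_i(x_i)\ge t\}$ is an initial segment of every order assigned to $x$, and so is tight at $x$. Thus $x$ is balanced along the chain of these sets.

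Now let $x$ be balanced along $(S_k)$, and let $y\in\mathcal A$ with $y\ne x$. Let $k$ index the first block on which they differ. Since $\ell_{S_k}(y)\ge\ell_{S_k}(x)$, some node $i$ of that block has $y_i>x_i$.

Let $t$ be the largest cost of $y$ outside $S_{k-1}$. Then $t\ge\phi_i(y_i)>\phi_i(x_i)$, and $\phi_i(x_i)$ is the largest cost of $x$ outside $S_{k-1}$. The two cost vectors agree on $S_{k-1}$. They therefore have the same entries above $t$, while that of $y$ has more entries equal to $t$. The sorted cost vector of $y$ is thus lexicographically larger. □

## B Proof of Lemma 4

Attach to each job, on arrival, its route and its service times, hidden from the policy until they occur. The busy periods are then those of an ordinary $M/GI/1$ queue and do not depend on the policy. By the renewal-reward theorem, the following quantities at node $i$ have the stated means per cycle:

- the number of exogenous arrivals, $\tau\lambda_i$;
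- the number of services, $\tau\alpha_i$;
- the sum of the squared service times, $\tau\alpha_ib_i$;
- under the order $\pi$, the sum of the delays, $\tau\alpha_ix_i^\pi$.

The last of these gives the second statement of (a).

The integral of the unfinished work over a cycle does not depend on the policy. A visit contributes to it the product of its wait and the job's remaining work, plus terms that do not depend on the policy. Given that the visit is to node $i$, the remaining work is independent of the wait and has mean $a_i$. Hence $E[\sum_ia_iJ_{ki}\mid\mathcal F_{k-1}]$ is the same for all policies. Under a priority order it equals $\tau F(\mathcal N)$. This proves (a).

For (b), we first bound the moments of a cycle. By (C.1) and (C.2), $\Lambda^{-3}\le\sum_i\lambda_i\le\Lambda$. From any node, a job makes at most $\Lambda^2$ visits on average. The probability that it makes more than $j\lceil2\Lambda^2\rceil$ visits is therefore at most $2^{-j}$. By (C.3) and Minkowski's inequality, both its number of visits and its total service have $p$th moments at most $\Lambda^C$.

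Let $\chi_j$ be i.i.d. centered variables and let $t\ge1$ be a stopping time. Burkholder's inequality [10, Theorem 2.11] gives

$$E\max_{m\le t}\Big|\sum_{j\le m}\chi_j\Big|^p\le C\,E|\chi_1|^p\,Et^{p/2}.\tag{12}$$

The number $\nu$ of jobs in a busy period is the first time that a random walk becomes negative. Each step is a total service time minus an interarrival time, and has mean $-d$, where $d=(1-\rho)/\sum_i\lambda_i\ge\Lambda^{-2}$. For $t=\min\{\nu,m\}$, the centered walk is at least $d(t-1)$ at time $t-1$. By (12),

$$E(t-1)^p\le\Lambda^C(Et^p)^{1/2}.$$

Thus $Et^p\le\Lambda^C$, and letting $m\to\infty$ gives $E\nu^p\le\Lambda^C$.

Applying (12) again, and adding the exponential idle period, shows that the length of a cycle and its number of services have $p$th moments at most $\Lambda^C$. The sum $J_{ki}$ is at most their product, and the sum of the squared service times is at most the squared length. Both therefore have moments of order $p/2$ at most $\Lambda^C$.

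Each coordinate of $\theta_n$ or $\tilde\vartheta_n$ is now a ratio $\sum_{k\le n}X_k/\sum_{k\le n}Y_k$ of nonnegative cycle quantities whose moments of order $p/2$ are at most $\Lambda^C$. They satisfy

$$E[Y_k\mid\mathcal F_{k-1}]=y\ge\Lambda^{-C},\qquad E[X_k\mid\mathcal F_{k-1}]=y\mu_k,$$

where $y$ is constant and $\mu_k$ is $\bar x_{ki}$, $\lambda_i$ or $b_i$. In each case $0\le\mu_k\le\Lambda^C$; for $\bar x_{ki}$ this follows from (a). With $\bar\mu:=\frac1n\sum_{k\le n}\mu_k$,

$$\frac{\sum X_k}{\sum Y_k}-\bar\mu=\frac{\sum(X_k-y\mu_k)-\bar\mu\sum(Y_k-y)}{\sum Y_k}.\tag{13}$$

For martingale differences $\chi_k$ and $1\le p/2\le2$, the von Bahr–Esseen inequality [3] states that $E|\sum\chi_k|^{p/2}\le2\sum E|\chi_k|^{p/2}$. Both martingale sums in (13) thus have mean absolute value at most $\Lambda^Cn^{2/p}$.

It follows that $\sum Y_k<ny/2$ with probability at most $\Lambda^Cn^{2/p-1}$. The complementary event contributes at most $\Lambda^Cn^{2/p-1}$ to the mean absolute value of (13). Since $1-2/p=1/q$, summing over the coordinates proves (b). □

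## References

[1] J. Abernethy, R. E. Schapire, and U. Syed. Lexicographic optimization: Algorithms and stability. arXiv:2405.01387, 2024.

[2] Y. Afek, Y. Mansour, and Z. Ostfeld. Convergence complexity of optimistic rate-based flow-control algorithms. *Journal of Algorithms*, 30:106–143, 1999.

[3] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.

[4] D. Bertsimas and J. Niño-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Mathematics of Operations Research*, 21:257–306, 1996.

[5] P. P. Bhattacharya, L. Georgiadis, and P. Tsoucas. Extended polymatroids: Properties and optimization. In *Proceedings of the Conference on Integer Programming and Combinatorial Optimization*, pages 298–315, 1992.

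[6] P. P. Bhattacharya, L. Georgiadis, and P. Tsoucas. Problems of adaptive optimization in multiclass M/GI/1 queues with Bernoulli feedback. *Mathematics of Operations Research*, 20:355–380, 1995.

[7] P. P. Bhattacharya, L. Georgiadis, P. Tsoucas, and I. Viniotis. Adaptive lexicographic optimization in multi-class M/GI/1 queues. *Mathematics of Operations Research*, 18:705–740, 1993.

[8] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44:2695–2725, 2016.

[9] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

[10] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

[11] G. P. Klimov. Time-sharing service systems I. *Theory of Probability and its Applications*, 19:532–551, 1974.

[12] C.-p. Li and M. J. Neely. Delay and power-optimal control in multi-class queueing systems. arXiv:1101.2478, 2011.

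[13] M. J. Neely. A converse result on convergence time for opportunistic wireless scheduling. arXiv:2001.01031, 2020.

[14] P. Tsoucas. The region of achievable performance in a model of Klimov. Technical Report RC16543, IBM T. J. Watson Research Center, 1991.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
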